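# Curvature and Stability of the Singular Sets of Antidistance and Distance Functions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Any two points at which the antidistance function of a bounded subset of a Hilbert space is not Fréchet differentiable are joined by an arc of such points whose total curvature is less than $\pi$. This constant is sharp. For a Lorentzian length metric, the singular set has a CAT(0) completion. For the analogous metric, the entire medial axis of a convex body of bounded inradius is $\frac12$-Hölder stable in the Gromov–Hausdorff distance, and the exponent is optimal. For a scale invariant version truncated at $\pi$, the medial axis of any bounded open set has a CAT(1) completion, and distances are stable away from the boundary. The arcs also give propagation of singularities with finite turn for linearly semiconcave functions satisfying the Albano–Cannarsa condition. No compactness is assumed, and no constant depends on the dimension.

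Keywords: Antidistance function, medial axis, total curvature, CAT(0) space, Gromov–Hausdorff distance, convergence of subgradients.

2020 Mathematics Subject Classification: 49J52, 41A65, 53C23.

## 1. Introduction

Let $S$ be a bounded subset of a real Hilbert space, with at least two points, and let $\Delta_S(x):=\sup_{y\in S}\|x-y\|$ be its antidistance function. On the open unit ball the Fenchel conjugate $\Delta_S^*$ has a locally Lipschitz derivative $T$, see Westphal and Schwartz [16] and Zagrodny [17, Theorem 4.9]. The range of $T$ is the *singular set*, where $\Delta_S$ is not Fréchet differentiable. This set is therefore connected by the Lipschitz curves $t\mapsto T(x^*+th^*)$. In [17], first order information along these curves is obtained under differentiability assumptions on $T$.

Here the second order geometry of the singular set is described, with no further assumption on $S$ or $T$. For every $\eta>0$, distinct points $T(x^*)$ and $T(y^*)$ are joined by a singular arc of total curvature at most
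$$\arcsin\|x^*\|+\arcsin\|y^*\|+\eta,$$
see Theorem 4.3 and Corollary 4.4 below. The arcs are almost shortest for the length element $(\|dx\|^2-d\Delta_S^2)^{1/2}$. This element defines a metric on the singular set, and the completion is a CAT(0) space, see Theorem 5.5.

The construction also applies to the medial axis, that is, the singular set of the distance $R$ to the complement of an open set. The medial axis is notoriously unstable, since an arbitrarily small bump on the boundary can create a long branch. The usual remedies are to prune the axis [7, 12] or to allow only ambient diffeomorphisms as perturbations [9]. The closest result is that of Lieutier and Wintraecken [12], who prove $\frac14$-Hölder Gromov–Hausdorff stability of a pruned axis with its Euclidean length, under a nondegeneracy assumption.

We change the length instead. If two convex bodies have inradii at most $\rho$ and Hausdorff distance at most $\varepsilon$, then their entire medial axes, measured by $(\|dx\|^2-dR^2)^{1/2}$, are at Gromov–Hausdorff distance at most
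$$2\sqrt{\varepsilon(\rho+\varepsilon)},$$
see Corollary 5.3. For an arbitrary bounded open set we divide the length element by $R$ and truncate distances at $\pi$. This gives a CAT(1) completion and a stability estimate away from the boundary, with no regularity assumption, see Theorem 6.1.

The last section concerns propagation of singularities. Albano and Cannarsa [1] constructed Lipschitz singular arcs for semiconcave functions; see [2] for infinite dimensions. Zajíček [18] obtained arcs of finite turn in the plane and asked about higher dimensions. For distance functions in finite dimensions, Miura and Tanaka [13] found delta-convex singular hypersurfaces through all singular points outside a set of codimension two. Corollary 7.2 provides arcs of finite turn in every Hilbert space. It follows from a characterization of the solutions of equation (25) of [17] through strong convergence of subgradients, see Theorem 7.1.

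Several ideas come from elsewhere. In finite dimensions, singular sets of the kind considered here occur as initial singularities of flat spacetimes [4], and Belraouti [3] obtained CAT(0) spaces in that setting. Polyhedral predecessors of the CAT(1) statement are in [6, 15]. A Minkowski-type Hausdorff distance between families of maximal balls was used in [8]. Our curvature estimate is a Lorentzian relative of Liberman's lemma and of Usov's bound for geodesics on convex surfaces, see [11]. Ekeland [10] used his variational principle to find geodesics without compactness. The tool that makes the present results independent of the dimension is Lemma 3.1, which handles a length element that is both nonsmooth and degenerate.

## 2. Preliminaries

Throughout, $\mathbb H\ne\{0\}$ is a real Hilbert space. Open and closed balls are denoted by $\mathbb B(x,r)$ and $\mathbb B[x,r]$. We refer to [14] for subdifferentials and for the theorems of Ekeland, Brøndsted–Rockafellar and Bishop–Phelps.

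For a continuous convex function $f:\mathbb H\to\mathbb R$ put
$$s_f(x):=\min\{\|p\|\mid p\in\partial f(x)\}.$$
The sets $\{s_f\le r\}$ are closed, by weak compactness of balls. Let $\mathscr C$ be the class of convex $1$-Lipschitz functions on $\mathbb H$ which are bounded below. For $g\in\mathscr C$ put
$$\Sigma(g):=\{x\in\mathbb H\mid s_g(x)<1\}.$$

The next fact is a version of a standard criterion, compare [17, Proposition 3.1].

**Fact 2.1.** *Let $f:\mathbb H\to\mathbb R$ be continuous and convex, $x,c\in\mathbb H$ and $r>0$. Assume that*

(a) *$\limsup\|p_i-c\|\le r$ whenever $x_i\to x$ and $p_i\in\partial f(x_i)$;*

(b) *there are affine minorants of $f$ whose values at $x$ tend to $f(x)$ and whose gradients $q_i$ satisfy $\|q_i-c\|\to r$.*

*Then $f$ is Fréchet differentiable at $x$ if and only if $\partial f(x)\cap\mathbb B(c,r)=\emptyset$.*

**Proof.** If $p$ is the Fréchet derivative, then (b) gives $t\limsup_i\|q_i-p\|\le o(t)$ as $t\downarrow0$. Thus $q_i\to p$ and $\|p-c\|=r$.

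Conversely, if the intersection is empty, then $\partial f(x)$ is a convex subset of a sphere, hence a singleton $\{p\}$. Any sequence $p_i$ as in (a) converges weakly to $p$, and by (a) it converges in norm. It remains to use
$$0\le f(x_i)-f(x)-\langle p,x_i-x\rangle\le\langle p_i-p,x_i-x\rangle.\qquad\square$$

Taking $c=0$ and $r=1$, we see that $\Sigma(g)$ is the set of Fréchet nondifferentiability whenever $g\in\mathscr C$ is a supremum of affine functions with unit gradients. This applies to $\Delta_S$. Since $T(x^*)$ is the unique point at which $x^*$ is a subgradient of $\Delta_S$, see [17, Proposition 4.1], we have
$$\Sigma(\Delta_S)=T(\mathbb B(0,1)),\qquad s_{\Delta_S}(T(x^*))\le\|x^*\|.\tag{1}$$

For a continuous convex $f$ which is bounded below and $r>0$, put
$$f_r(x):=\min_{y\in\mathbb H}\big(f(y)+r\|x-y\|\big).\tag{2}$$
The minimum exists by weak compactness, and $f_r/r\in\mathscr C$.

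**Fact 2.2.** (i) *If $s_f(x)\le r$, then $f_r(x)=f(x)$ and $s_{f_r}(x)\le s_f(x)$.*

(ii) *If $s_{f_r}(x)<r$, then $s_f(x)<r$.*

(iii) *If $f\in\mathscr C$, then $f_r\to f$ pointwise as $r\uparrow1$.*

**Proof.** An affine minorant of $f$ whose gradient has norm at most $r$ is a minorant of $f_r\le f$. This gives (i).

Let $y$ attain the minimum in (2). If $p\in\partial f_r(x)$ and $\|p\|<r$, then
$$f_r(x)\ge f_r(y)+r\|x-y\|\ge f_r(x)+(r-\|p\|)\|x-y\|.$$
So $y=x$ and $p\in\partial f(x)$, which gives (ii). For (iii), note that
$$0\le f(x)-f_r(x)\le(1-r)\|x-y\|\le\frac{1-r}{r}\,(f(x)-\inf f).\qquad\square$$

For $g\in\mathscr C$ and a Lipschitz curve $\gamma:[0,1]\to\mathbb H$ put
$$L_g(\gamma):=\int_0^1\sqrt{\|\gamma'\|^2-|(g\circ\gamma)'|^2}\,dt.$$
Let $\varrho_g(a,b)$ be the infimum of $L_g$ over all Lipschitz curves in $\mathbb H$ from $a$ to $b$. This is a pseudometric on $\mathbb H$.

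A *chain* from $a$ to $b$ is a finite sequence $\mathbf x=(x_0,\dots,x_N)$ with $x_0=a$ and $x_N=b$. We always associate with it
$$v_i:=N(x_i-x_{i-1}),\quad w_i:=N\big(g(x_i)-g(x_{i-1})\big),\quad E_g(\mathbf x):=\frac1N\sum_{i=1}^N\big(\|v_i\|^2-w_i^2\big).$$
Each term of the sum is nonnegative.

**Fact 2.3.** *Let $g\in\mathscr C$ and $a,b\in\mathbb H$. Then:*

(i) *$\varrho_g(a,b)^2\le\|a-b\|^2-(g(a)-g(b))^2$;*

(ii) *$\varrho_g(a,b)^2$ is the infimum of $E_g$ over all chains from $a$ to $b$;*

(iii) *for every $\eta>0$ there is $y\in\Sigma(g)$ with $g(y)\le g(a)$ and $\varrho_g(a,y)<\eta$.*

**Proof.** (i) Apply Jensen's inequality along the segment from $a$ to $b$.

(ii) By (i) and the Cauchy–Schwarz inequality, $\varrho_g(a,b)^2\le E_g(\mathbf x)$. Conversely, let $\gamma$ join $a$ to $b$ and let $\eta>0$. After a bi-Lipschitz change of parameter, the integrand of $L_g$ is at most $L_g(\gamma)+\eta$ almost everywhere. For the chains $x_i=\gamma(i2^{-n})$, the step functions with values $v_i$ and $w_i$ are the dyadic averages of $\gamma'$ and $(g\circ\gamma)'$. They converge to these derivatives in $L^2$, so the limit of $E_g$ is at most $(L_g(\gamma)+\eta)^2$.

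(iii) Let $r<1$ and let $y$ attain the minimum defining $g_r(a)$. Then $s_g(y)\le r$ and $r\|a-y\|\le g(a)-g(y)$. By (i), $\varrho_g(a,y)^2\le(r^{-2}-1)(g(a)-\inf g)^2$. Take $r$ close to $1$. $\square$

By an *arc of finite turn* we mean an injective Lipschitz curve whose derivative agrees almost everywhere with a right continuous function of bounded variation that is bounded away from zero. This function is the right derivative $\gamma'_+$. The *total curvature* is
$$\operatorname{tc}(\gamma):=\sup_{t_0<\dots<t_k}\sum_{j=1}^k\angle\big(\gamma'_+(t_{j-1}),\gamma'_+(t_j)\big).$$

## 3. Taut chains

Let $g\in\mathscr C$ and $\kappa>0$. A chain is called *$\kappa$-taut* if
$$x_i\in\Sigma(g)\quad\text{and}\quad\|v_{i+1}-v_i\|\le w_{i+1}-w_i+\frac{3\kappa}{N}\qquad(0<i<N).\tag{3}$$
Thus the bending of a taut chain is controlled by the convexity of $g$ along it. To produce such chains we use the functional
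$$J_\kappa(\mathbf x):=\frac12E_g(\mathbf x)+\frac{\kappa}{N}\sum_{i=1}^N\big(g(x_{i-1})+g(x_i)-2\inf g\big).$$
Its second term pushes the vertices into $\Sigma(g)$.

**Lemma 3.1.** (i) *For every chain $\mathbf y=(y_0,\dots,y_N)$ there is a $\kappa$-taut chain $\mathbf x=(x_0,\dots,x_N)$ with the same ends such that*
$$J_\kappa(\mathbf x)+\frac\kappa N\sum_i\|x_i-y_i\|\le J_\kappa(\mathbf y).\tag{4}$$

(ii) *Inserting the midpoints of all consecutive vertices does not increase $J_\kappa$.*

**Proof.** (i) With the ends fixed, $J_\kappa$ is continuous and nonnegative on $\mathbb H^{N-1}$. Ekeland's principle gives a chain $\mathbf x$ which satisfies (4) and minimizes
$$\mathbf z\mapsto J_\kappa(\mathbf z)+\frac\kappa N\sum_i\|z_i-x_i\|.$$
Fix $0<i<N$ and put
$$u:=v_{i+1}-v_i,\qquad\lambda:=w_{i+1}-w_i+\frac{2\kappa}N.$$
Taking one-sided derivatives in the $i$-th vertex, we get
$$\forall h\in\mathbb H,\quad\langle u,h\rangle\le\lambda g'(x_i;h)+\frac\kappa N\|h\|.$$
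Hence there is $p\in\partial g(x_i)$ with $\|u-\lambda p\|\le\kappa/N$. Indeed, for $\lambda\ge0$ the right side is the support function of $\lambda\partial g(x_i)+\mathbb B[0,\kappa/N]$. For $\lambda<0$ any subgradient will do, because then $\lambda g'(x_i;h)\le\lambda\langle p,h\rangle$.

By convexity, $w_{i+1}\ge\langle p,v_{i+1}\rangle$ and $w_i\le\langle p,v_i\rangle$. Since $\|p\|\le1$, it follows that
$$\lambda-\frac{2\kappa}N\ge\langle p,u\rangle\ge\lambda\|p\|^2-\frac\kappa N,$$
that is, $\lambda(1-\|p\|^2)\ge\kappa/N$. Therefore $\|p\|<1$ and $\lambda>0$. Finally $\|u\|\le\lambda+\kappa/N$, which completes the proof of (3).

(ii) Each $v_i$ is repeated twice, and each $w_i$ is replaced by two numbers with mean $w_i$. So $E_g$ does not increase. The second term does not increase because $g$ is convex. $\square$

**Corollary 3.2.** *If $m>\varrho_g(a,b)$, then for every sufficiently small $\kappa>0$ there is a $\kappa$-taut chain from $a$ to $b$ with $E_g\le m^2$.*

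**Proof.** Choose $\mathbf y$ with $E_g(\mathbf y)<m^2$. For small $\kappa$ we have $2J_\kappa(\mathbf y)\le m^2$, and (4) applies. $\square$

## 4. Singular arcs of total curvature less than $\pi$

We now alternate the two parts of Lemma 3.1. Inequality (4) forces the resulting polygons to converge in norm.

**Proposition 4.1.** *Let $g\in\mathscr C$, let $a,b\in\Sigma(g)$ be distinct, and put $\alpha:=s_g(a)$, $\beta:=s_g(b)$, $s:=\max\{\alpha,\beta\}$. For every $\eta>0$ there is an arc of finite turn $\gamma$ from $a$ to $b$ in $\operatorname{cl}\Sigma(g)$ such that:*

(i) *$\operatorname{tc}(\gamma)\le\arcsin\alpha+\arcsin\beta+\eta$;*

(ii) *$|(g\circ\gamma)'|\le(s+\eta)\|\gamma'\|$ almost everywhere;*

(iii) *$g\circ\gamma\le\max\{g(a),g(b)\}+\eta$ and $L_g(\gamma)\le\varrho_g(a,b)+\eta$.*

**Proof.** We may assume $s+\eta<1$. Put $d:=\|b-a\|$ and fix $\beta'\in\,]\beta,\beta+\eta/2[$ with $\arcsin\beta'\le\arcsin\beta+\eta$. In the first two steps $\mathbf x$ is any $\kappa$-taut chain from $a$ to $b$. The smallness required of $\kappa$ there does not depend on the chain or on $N$.

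*Step 1: velocities.* Put $z_i:=w_i+3\kappa i/N$. By (3),
$$\|v_j-v_i\|\le z_j-z_i\qquad(i\le j).\tag{5}$$
The subgradient inequalities at $a$ and $b$ give
$$z_1\ge-\alpha\|v_1\|,\qquad z_N\le\beta\|v_N\|+3\kappa,\qquad|g(b)-g(a)|\le sd.\tag{6}$$
The mean of the $v_i$ is $b-a$, and the mean of the $w_i$ is $g(b)-g(a)$. Put $V:=z_N-z_1$. Averaging $\|v_1-v_i\|+\|v_i-v_N\|\le V$ over $i$, we obtain $\|v_1\|+\|v_N\|\le2d+V$. Together with (5) and (6) this yields
$$\sum_i\|v_{i+1}-v_i\|\le V\le\frac{2sd+3\kappa}{1-s},\qquad\|v_i\|\le d+V.\tag{7}$$
Averaging $\|v_N-v_i\|\le w_N-w_i+3\kappa$, we get
$$d-\|v_N\|\le\|v_N-(b-a)\|\le\|v_N\|+sd+3\kappa.$$
The same estimate holds for $v_1$. So, for small $\kappa$,
$$\min\{\|v_1\|,\|v_N\|\}\ge\frac{(1-s)d}4,\qquad z_N\le\beta'\|v_N\|.\tag{8}$$

*Step 2: angles.* Interpolate the pairs $(v_i,z_i)$ by a piecewise affine map $(v,z)$ on $[1,N]$. By (5), $\|\dot v\|\le\dot z$, so both $z+\|v\|$ and $z-\|v\|$ are nondecreasing. By (6) and (8),
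$$\|v\|+z\ge(1-\alpha)\|v_1\|>0,\qquad\|v\|-z\ge(1-\beta')\|v_N\|>0.$$
Consequently
$$\|v\|\ge\frac{(1-s)^2d}8,\qquad\sigma:=\frac z{\|v\|}\in\,]-1,1[.\tag{9}$$
Put $\omega:=v/\|v\|$, and let $\dot v^\perp$ be the component of $\dot v$ orthogonal to $\omega$. Then
$$\|v\|\,\|\dot\omega\|=\|\dot v^\perp\|,\qquad\|v\|\,\dot\sigma=\dot z-\sigma\langle\omega,\dot v\rangle.$$
The Cauchy–Schwarz inequality gives
$$\sqrt{1-\sigma^2}\,\|\dot v^\perp\|+\sigma\langle\omega,\dot v\rangle\le\|\dot v\|\le\dot z.$$
Thus $\|\dot\omega\|\le\dot\sigma/\sqrt{1-\sigma^2}$. Integrating, we obtain
$$\sum_i\angle(v_i,v_{i+1})\le\arcsin\alpha+\arcsin\beta'<\pi.\tag{10}$$
Moreover $\sigma$ is nondecreasing, so $-\alpha\le\sigma\le\beta'$. By (3), the sequence $g(x_i)+\frac32\kappa(i/N)^2$ is convex. Using (9), we conclude that for small $\kappa$
$$|w_i|\le(s+\eta)\|v_i\|,\qquad g(x_i)\le\max\{g(a),g(b)\}+\eta.\tag{11}$$

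*Step 3: the limit.* Choose a chain $\mathbf y^0$ with $E_g(\mathbf y^0)<(\varrho_g(a,b)+\eta)^2$. Fix $\kappa$ so small that the preceding estimates hold and $2J_\kappa(\mathbf y^0)\le(\varrho_g(a,b)+\eta)^2$. Obtain $\mathbf x^n$ from $\mathbf y^n$ by Lemma 3.1(i), and $\mathbf y^{n+1}$ from $\mathbf x^n$ by inserting midpoints.

Let $\gamma_n$ and $F_n$ be the piecewise affine maps on $[0,1]$ with values $x_i^n$ and $g(x_i^n)$ at equally spaced nodes. By convexity of the norm and Lemma 3.1,
$$\kappa\int_0^1\|\gamma_{n+1}-\gamma_n\|\,dt\le J_\kappa(\mathbf x^n)-J_\kappa(\mathbf x^{n+1}).$$
Hence $\{\gamma_n\}$ is a Cauchy sequence in $L^1$. It is equi-Lipschitz by (7), so it converges uniformly to a Lipschitz curve $\gamma$. Every point of $\gamma$ is a limit of vertices and so lies in $\operatorname{cl}\Sigma(g)$. Also $F_n\to g\circ\gamma$ uniformly.

For a piecewise affine map $F$ vanishing at $0$ and $1$, summation by parts gives $\int\|F'\|^2\le\|F\|_\infty\operatorname{Var}F'$. The variations of $\gamma_n'$ and $F_n'$ are uniformly bounded by (7). Applying the inequality to $\gamma_n-\gamma_k$ and $F_n-F_k$, we see that $\gamma_n'\to\gamma'$ and $F_n'\to(g\circ\gamma)'$ in $L^2$, and almost everywhere along a subsequence.

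The bounds (7) and (9)–(11) therefore pass to the limit on a set of full measure. Taking right limits, we get a right continuous version of $\gamma'$ which has bounded variation, is bounded away from zero, and has total angular variation less than $\pi$. We also get (i), (ii) and the first part of (iii). Furthermore
$$L_g(\gamma)^2\le\lim_nE_g(\mathbf x^n)\le2J_\kappa(\mathbf y^0),$$
which gives the second part of (iii).

Finally, the unit tangents lie on a spherical path of length less than $\pi$. If $e$ is its midpoint, then $\langle\gamma,e\rangle$ is strictly increasing. Thus $\gamma$ is injective. $\square$

**Corollary 4.2.** *Let $f:\mathbb H\to\mathbb R$ be continuous, convex and bounded below. Let $a\ne b$, $r>\max\{s_f(a),s_f(b)\}$ and $\eta>0$. Then $a$ and $b$ are joined in $\{s_f\le r\}$ by an arc of finite turn $\gamma$ with*
$$\operatorname{tc}(\gamma)\le\arcsin\frac{s_f(a)}r+\arcsin\frac{s_f(b)}r+\eta.$$

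**Proof.** Apply Proposition 4.1 to $f_r/r$. By Fact 2.2, $a,b\in\Sigma(f_r/r)$ and $\operatorname{cl}\Sigma(f_r/r)\subset\{s_f\le r\}$. $\square$

**Theorem 4.3.** *Let $g\in\mathscr C$, let $a,b\in\Sigma(g)$ be distinct and let $\eta>0$. There is an arc of finite turn $\gamma$ from $a$ to $b$, contained in $\Sigma(g)$, such that*
$$\operatorname{tc}(\gamma)\le\arcsin s_g(a)+\arcsin s_g(b)+\eta,\qquad L_g(\gamma)\le\varrho_g(a,b)+\eta,$$
*and $g\circ\gamma\le\max\{g(a),g(b)\}+\eta$. Moreover, with $s:=\max\{s_g(a),s_g(b)\}$,*
$$\sqrt{1-s^2}\,\|a-b\|\le\varrho_g(a,b)\le\|a-b\|.\tag{12}$$
*In particular, $\varrho_g$ is a metric on $\Sigma(g)$, and it can be computed using curves in $\Sigma(g)$ only.*

**Proof.** The lower bound in (12) follows from Proposition 4.1(ii), (iii) as $\eta\downarrow0$. The upper bound follows from Fact 2.3(i).

For $r\in\,]s,1[$ apply Proposition 4.1 to $h:=g_r/r$, with $1-r$ in place of $\eta$. The resulting arc $\gamma_r$ lies in $\{s_g\le r\}\subset\Sigma(g)$, where $g=rh$. By Proposition 4.1(ii), for $r$ close to $1$,
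$$L_g(\gamma_r)\le\Big(1+\frac{1-r^2}{1-(s/r+1-r)^2}\Big)^{1/2}L_h(\gamma_r).$$
Facts 2.2(iii) and 2.3(ii) give $\limsup_{r\uparrow1}\varrho_{g_r/r}(a,b)\le\varrho_g(a,b)$. Hence $\gamma_r$ has all the required properties when $r$ is close to $1$. $\square$

In view of (1) we obtain the following.

**Corollary 4.4.** *Let $S\subset\mathbb H$ be bounded, with at least two points. For every $\eta>0$, distinct points $T(x^*)$ and $T(y^*)$ are joined by an arc of total curvature at most $\arcsin\|x^*\|+\arcsin\|y^*\|+\eta$ at no point of which $\Delta_S$ is Fréchet differentiable. In particular, the total curvature can be made less than $\pi$.*

**Example 4.5.** Let $S\subset\mathbb R^2$ be the vertex set of a regular $n$-gon centered at the origin. The singular set consists of $n$ equally spaced rays. A singular arc between nonzero points of consecutive rays has total curvature $\pi-2\pi/n$. As these points approach the origin, $s_{\Delta_S}$ tends to $\cos(\pi/n)$ at both of them, and $2\arcsin\cos(\pi/n)=\pi-2\pi/n$. Thus the estimate is attained in the limit, and $\pi$ cannot be replaced by a smaller constant.

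## 5. Stability and curvature of the singular set

The length $L_g$ involves derivatives of $g$, which uniform convergence does not control. Along a taut chain, however, the derivative of a perturbation can be removed by summation by parts.

**Lemma 5.1.** *Let $m,c,\varepsilon>0$. For $0\le i\le N$ let $h_i\ge0$ and $|e_i|\le\varepsilon$. For $1\le i\le N$ let $q_i,\tilde q_i\ge0$ and put $u_i:=N(h_i-h_{i-1})$. Assume that*
$$u_{i+1}-u_i\ge-\frac cN,\qquad\frac1N\sum_iq_i\le m^2,\qquad\tilde q_i\le q_i-2Nu_i(e_i-e_{i-1}).$$
*Then*
$$\frac1N\sum_i\sqrt{\tilde q_i}\le m+\sqrt{8\varepsilon(h_0+h_N+c)}+\frac{2\varepsilon c}m.$$

**Proof.** The sequence $h_i+\frac c2(i/N)^2$ is convex and nonnegative, so
$$\sum_i|h_i-h_{i-1}|\le V:=h_0+h_N+c.$$
For $W>0$ put $\mu_i:=m+|u_i|/W$ and $\chi_i:=u_i/\mu_i$. The inequality $\sqrt{\tilde q_i}\le\tilde q_i/(2\mu_i)+\mu_i/2$ gives
$$\frac1N\sum_i\sqrt{\tilde q_i}\le m+\frac V{2W}-\sum_i\chi_i(e_i-e_{i-1}).$$
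The function $u\mapsto u/(m+|u|/W)$ is increasing and $m^{-1}$-Lipschitz, with values in $]-W,W[$. Hence the decreases of the sequence $\chi_i$ add up to at most $c/m$, and its variation is at most $2W+2c/m$. By summation by parts, the last sum has absolute value at most $\varepsilon(4W+2c/m)$. Take $W=\sqrt{V/(8\varepsilon)}$. $\square$

**Theorem 5.2.** *Let $g,\tilde g\in\mathscr C$ and $|g-\tilde g|\le\varepsilon$ on $\mathbb H$. Then for all $a,b\in\mathbb H$*
$$\varrho_{\tilde g}(a,b)\le\varrho_g(a,b)+\sqrt{8\varepsilon\,\big(g(a)+g(b)-2\inf g\big)}.$$

**Proof.** Let $m>\varrho_g(a,b)$ and take a chain from Corollary 3.2. The hypotheses of Lemma 5.1 hold with $c=3\kappa$ and
$$h_i=g(x_i)-\inf g,\qquad e_i=\tilde g(x_i)-g(x_i),$$
$$q_i=\|v_i\|^2-w_i^2,\qquad\tilde q_i=\|v_i\|^2-\big(w_i+N(e_i-e_{i-1})\big)^2.$$
By Fact 2.3(i), $\varrho_{\tilde g}(a,b)\le N^{-1}\sum_i\sqrt{\tilde q_i}$. Let $\kappa\downarrow0$ and then $m\downarrow\varrho_g(a,b)$. $\square$

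For instance, if $S$ and $\tilde S$ have Hausdorff distance at most $\varepsilon$, then
$$|\varrho_{\Delta_S}(a,b)-\varrho_{\Delta_{\tilde S}}(a,b)|\le4\sqrt{\varepsilon\rho}$$
whenever both antidistance functions are at most $\rho$ at $a$ and $b$.

For a nonempty bounded open set $\Omega\subset\mathbb H$, let $R$ be the distance function to $\mathbb H\setminus\Omega$. The *medial axis* $M(\Omega)$ is the set of points of $\Omega$ at which $R$ is not Fréchet differentiable. In finite dimensions these are the points with more than one nearest boundary point.

A *convex body* is a bounded closed convex set with nonempty interior. The Gromov–Hausdorff distance $d_{GH}$ of two metric spaces is half the infimum of the distortions of correspondences between them.

**Corollary 5.3.** *Let $C,\tilde C\subset\mathbb H$ be convex bodies with inradii at most $\rho$ and Hausdorff distance at most $\varepsilon$. Equip each medial axis with the length metric given by $(\|dx\|^2-dR^2)^{1/2}$ on the Lipschitz curves that it contains. Then*
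$$d_{GH}\big(M(\operatorname{int}C),M(\operatorname{int}\tilde C)\big)\le2\sqrt{\varepsilon(\rho+\varepsilon)}.$$

**Proof.** The signed distance
$$g(x):=\sup_{\|u\|=1}\Big(\langle u,x\rangle-\sup_{y\in C}\langle u,y\rangle\Big)$$
equals $-R$ on $C$ and the distance to $C$ elsewhere. It belongs to $\mathscr C$, and $\inf g\ge-\rho$. By Fact 2.1, $M(\operatorname{int}C)=\Sigma(g)\cap\{g<0\}$. By Theorem 4.3, its length metric is $\varrho_g$.

This medial axis is $\varrho_g$-dense in $\mathbb H$. Indeed, it is dense in $\operatorname{int}C$ by Fact 2.3(iii), hence in $C$. By Fact 2.3(i), an exterior point is at $\varrho_g$-distance zero from its projection onto $C$.

Define $\tilde g$ in the same way for $\tilde C$. Then $|g-\tilde g|\le\varepsilon$, and both functions are at most $\varepsilon$ on $C\cup\tilde C$. By Theorem 5.2, the two pseudometrics on this union differ by at most $4\sqrt{\varepsilon(\rho+\varepsilon)}$. Each medial axis is dense in the union for its own pseudometric, and the estimate follows. $\square$

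**Example 5.4.** Let $C$ be the unit disc, and let $\tilde C$ be the convex hull of $C$ and the point $(1+\varepsilon,0)$. The first medial axis is a point. The second is a segment of Euclidean length $1+\varepsilon$, along which $R$ decreases linearly from $1$ to $0$. Its length in the present sense is $\sqrt{2\varepsilon+\varepsilon^2}$. So stability fails for the Euclidean length, and the exponent $\frac12$ in Corollary 5.3 is optimal.

**Theorem 5.5.** *For every $g\in\mathscr C$, the completion of $(\Sigma(g),\varrho_g)$ is a CAT(0) space.*

**Proof.** We use [5, Proposition II.1.11]: a complete metric space is CAT(0) if it has approximate midpoints and satisfies the four-point condition. This condition requires that for every cyclically ordered quadruple there is a quadruple in the Euclidean plane with the same four sides and with diagonals at least as long. By compactness it is preserved when the six distances converge.

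By Fact 2.3(iii), the space in question is the completion of the metric quotient of $(\mathbb H,\varrho_g)$. It has approximate midpoints because $\varrho_g$ is an infimum of lengths. It remains to verify the four-point condition for $\varrho_g$.

First let $\dim\mathbb H<\infty$, and let $g$ be smooth with Lipschitz constant less than $1$. Then $\|dx\|^2-dg^2$ is a complete Riemannian metric, induced on the graph of $g$ in Minkowski space. The second fundamental form $\mathrm{II}$ is semidefinite. By the Gauss equation, the sectional curvature of an orthonormal pair $u,v$ is
$$\mathrm{II}(u,v)^2-\mathrm{II}(u,u)\,\mathrm{II}(v,v)\le0.$$
By the Cartan–Hadamard theorem the space is CAT(0), so the condition holds.

Next let $\dim\mathbb H<\infty$, $g\in\mathscr C$ and $0<r<1$. Mollifications of $rg$ converge uniformly to $rg$. Theorem 5.2, used in both directions, shows that their metrics converge pointwise to $\varrho_{rg}$. Moreover $\varrho_{rg}\downarrow\varrho_g$ as $r\uparrow1$. So $\varrho_g$ satisfies the condition.

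In general, restrict $g$ to a finite dimensional subspace containing the four points and almost optimal chains between them. By Fact 2.3(ii), the six distances for the restriction approximate those for $g$ as closely as we wish. $\square$

## 6. The medial axis of a bounded open set

Let $\Omega\subset\mathbb H$ be nonempty, bounded and open. For $a,b\in\Omega$ put
$$\theta_\Omega(a,b):=\inf_\gamma\int_0^1\frac{\sqrt{\|\gamma'\|^2-|(R\circ\gamma)'|^2}}{R\circ\gamma}\,dt,\qquad\bar\theta_\Omega:=\min\{\theta_\Omega,\pi\}.\tag{13}$$
The infimum is over Lipschitz curves in $\Omega$ from $a$ to $b$, with $\inf\emptyset=\infty$. Some truncation is needed for stability, because a small perturbation may disconnect $\Omega$.

**Theorem 6.1.** *Let $\Omega,\tilde\Omega\subset\mathbb H$ be nonempty bounded open sets.*

(i) *The medial axis $M(\Omega)$ is $\theta_\Omega$-dense in $\Omega$. For distinct $a,b\in M(\Omega)$ the infimum in (13) is positive, and it does not change if only curves in $M(\Omega)$ are allowed.*

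(ii) *The completion of $(M(\Omega),\bar\theta_\Omega)$ is a CAT(1) space.*

(iii) *Assume that the complements of $\Omega$ and $\tilde\Omega$ have Hausdorff distance at most $\varepsilon$. If $a$ and $b$ are at distance at least $\alpha>0$ from both complements, then*
$$\Big|\sin\frac{\bar\theta_\Omega(a,b)}2-\sin\frac{\bar\theta_{\tilde\Omega}(a,b)}2\Big|\le5\sqrt{\frac\varepsilon\alpha}.$$

**Proof.** After a translation, $0\notin\Omega\cup\tilde\Omega$. Put $K:=\mathbb H\setminus\Omega$ and consider the Asplund function
$$A(x):=\sup_{k\in K}\big(\langle k,x\rangle-\tfrac12\|k\|^2\big)=\tfrac12\big(\|x\|^2-R(x)^2\big).$$
We use the classical representation of balls by vectors of a Minkowski space.

*Step 1: a function of class $\mathscr C$.* On $\mathbb H\times\mathbb R^2$ put $Q(y,\varphi,\psi):=\|y\|^2-2\varphi\psi$. In the coordinates
$$\xi:=\Big(y,\frac{\varphi-\psi}{\sqrt2}\Big)\in\mathbb H\oplus\mathbb R,\qquad\tau:=\frac{\varphi+\psi}{\sqrt2}$$
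we have $Q=\|\xi\|^2-\tau^2$. A functional $c_1\psi+c_2\varphi-\langle p,y\rangle$ with $c_1+c_2>0$ is a positive multiple of $\tau-\langle u,\xi\rangle$, where
$$1-\|u\|^2=\frac{2\,(2c_1c_2-\|p\|^2)}{(c_1+c_2)^2}.\tag{14}$$
Consequently the cone
$$D:=\big\{(y,\varphi,\psi)\mid\varphi\ge0,\ \ \psi+\tfrac12\|k\|^2\varphi-\langle k,y\rangle\ge0\ \text{ for all }k\in K\big\}$$
is an epigraph $\{\tau\ge g(\xi)\}$, where $g$ is a supremum of linear functionals of norm one. Since $0\in K$, we have $g\ge0$. Thus $g$ belongs to the class $\mathscr C$ of $\mathbb H\oplus\mathbb R$.

We identify $\mathbb H\oplus\mathbb R$ with the graph of $g$, which is the boundary of $D$. The length $L_g$ of a curve $X$ is then $\int\sqrt{Q(X')}$. As $\Omega$ is bounded, the graph consists of the points
$$(0,0,\psi)\ \text{ with }\psi\ge0,\qquad\varphi\cdot(x,1,A(x))\ \text{ with }\varphi>0,\ x\in\mathbb H.$$
The function $t:=\sqrt Q$ vanishes at points of the first kind and equals $\varphi R(x)$ at points of the second kind. So the part $\{t>0\}$ is parametrized by
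$$X(x,t):=\frac t{R(x)}\,(x,1,A(x)),\qquad x\in\Omega,\ t>0.$$

The functionals supporting $D$ at $X(x,t)$ are the positive multiples of $\psi+c\varphi-\langle p,y\rangle$, where $p\in\partial A(x)$ and $c=\langle p,x\rangle-A(x)$. Here
$$2c-\|p\|^2=R(x)^2-\|x-p\|^2.$$
By (14), $X(x,t)\in\Sigma(g)$ if and only if $\partial A(x)$ meets $\mathbb B(x,R(x))$. Fact 2.1 applies to $A$ and this ball: condition (a) holds because $R$ is $1$-Lipschitz, and (b) holds by taking almost nearest points of $K$. Therefore
$$X(x,t)\in\Sigma(g)\iff x\in M(\Omega).\tag{15}$$

*Step 2: the metric is a cone.* Let $x$ run along a Lipschitz curve in $\Omega$, and put $P:=(x,1,A(x))$. Then $Q(P)=R^2$ and $Q(P')=\|x'\|^2$, and the $Q$-product of $P$ and $P'$ is $RR'$. For $X=\varphi P$ and $t=\varphi R$ this gives
$$Q(X')=t'^2+t^2\,\frac{\|x'\|^2-R'^2}{R^2}.$$
Thus a curve in $\{t>0\}$ has the same length as the plane curve whose polar radius is $t$ and whose polar angle is the running integral in (13). If the whole integral is $\Theta$ and the end radii are $t_1,t_2$, then its length is at least
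$$\big(t_1^2+t_2^2-2t_1t_2\cos\min\{\Theta,\pi\}\big)^{1/2}.\tag{16}$$
For $\Theta<\pi$, equality is obtained by choosing $t$ so that the plane curve traverses a segment. A curve meeting $\{t=0\}$ has length at least $t_1+t_2$, and the radial segment from any point to the origin has length $t$. Hence $t$ is the $\varrho_g$-distance to the origin, and
$$\varrho_g\big(X(a,t_1),X(b,t_2)\big)^2=t_1^2+t_2^2-2t_1t_2\cos\bar\theta_\Omega(a,b).\tag{17}$$

*Step 3: proof of (i) and (ii).* By (15) and (17), density follows from Fact 2.3(iii), and positivity follows from (12).

For the last assertion of (i), subdivide an almost shortest curve and use density. This reduces the claim to the case $\theta_\Omega(a,b)<\pi$. Theorem 4.3 then joins $X(a,1)$ to $X(b,1)$ in $\Sigma(g)$ by curves whose lengths approach $2\sin(\theta_\Omega(a,b)/2)<2$. Such curves stay in $\{t>0\}$. Their projections lie in $M(\Omega)$, and by (16) their integrals (13) approach $\theta_\Omega(a,b)$.

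By (17), the completion of $(\Sigma(g),\varrho_g)$ is the Euclidean cone over the completion of $(M(\Omega),\bar\theta_\Omega)$. Berestovskii's theorem [5, Theorem II.3.14] states that a Euclidean cone is CAT(0) exactly when its base is CAT(1). So (ii) follows from Theorem 5.5.

*Step 4: proof of (iii).* We may assume $\varepsilon\le\alpha$. Objects associated with $\tilde\Omega$ carry a tilde; note that $|R-\tilde R|\le\varepsilon$. Fix $m$ with
$$2\sin\frac{\bar\theta_\Omega(a,b)}2<m<3.$$
Let $X_i=(y_i,\varphi_i,\psi_i)$ be a chain from $X(a,1)$ to $X(b,1)$ given by Corollary 3.2. Then $t(X_i)\le1+m/2\le5/2$.

By (3), the numbers $u_i:=N(\varphi_i-\varphi_{i-1})$ satisfy $u_{i+1}-u_i\ge-3\kappa/N$. Since $\varphi_0,\varphi_N\le1/\alpha$, we have $0\le\varphi_i\le2/\alpha$ for small $\kappa$.

Put $e_i:=\varphi_i(\tilde A-A)(y_i/\varphi_i)$ if $\varphi_i>0$, and $e_i:=0$ otherwise. The points $\tilde X_i:=X_i+(0,0,e_i)$ lie on the graph of $\tilde g$, and
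$$|e_i|\le\varepsilon\,t(X_i)+\tfrac12\varepsilon^2\varphi_i\le\tfrac72\varepsilon.$$
Moreover
$$Q(\tilde X_i-\tilde X_{i-1})=Q(X_i-X_{i-1})-2(\varphi_i-\varphi_{i-1})(e_i-e_{i-1}).$$
Apply Lemma 5.1 with $h_i=\varphi_i$, $c=3\kappa$, $q_i=N^2Q(X_i-X_{i-1})$, $\tilde q_i=N^2Q(\tilde X_i-\tilde X_{i-1})$, and $\frac72\varepsilon$ in place of $\varepsilon$. The end points $\tilde X_0,\tilde X_N$ do not depend on $\kappa$ or $m$. Letting $\kappa\downarrow0$ and then decreasing $m$, we obtain
$$\varrho_{\tilde g}(\tilde X_0,\tilde X_N)\le2\sin\frac{\bar\theta_\Omega(a,b)}2+\sqrt{\frac{56\,\varepsilon}\alpha}.$$
The point $\tilde X_0=\tilde X(a,\tilde R(a)/R(a))$ is within $\varrho_{\tilde g}$-distance $\varepsilon/\alpha$ of $\tilde X(a,1)$, and the same holds at $b$. Since $\sqrt{56}+2<10$, formula (17) gives one of the two inequalities in (iii). The other follows by symmetry. $\square$

## 7. Strong convergence of subgradients along arcs

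For $f=\Delta_S$, the equation in (i) below is [17, (25)]. Its solutions are described there by difference quotients of $T$. For an arbitrary continuous convex function, they are exactly the directions of arcs of finite turn along which some subgradients converge strongly to $x^*$.

**Theorem 7.1.** *Let $f$ be continuous and convex near $x\in\mathbb H$, let $x^*\in\partial f(x)$ and $\|v\|=1$. The following are equivalent:*

(i) *$f'(x;v)=\langle x^*,v\rangle$;*

(ii) *there are an arc of finite turn $\gamma$ with $\gamma(0)=x$ and $\gamma'_+(0)=v$, and subgradients $p(t)\in\partial f(\gamma(t))$ with $\|p(t)-x^*\|\to0$ as $t\downarrow0$.*

**Proof.** If (ii) holds, divide
$$\langle x^*,\gamma(t)-x\rangle\le f(\gamma(t))-f(x)\le\langle p(t),\gamma(t)-x\rangle$$
by $t$ and let $t\downarrow0$. Since $f$ is Lipschitz near $x$, this gives (i).

Assume (i). Near $x$ the function agrees with a Lipschitz convex function on $\mathbb H$, so we may take it to be one. We may also assume $x=x^*=0$ and $f(0)=0$. Then $f\ge0$ and $f(tv)=o(t)$ as $t\downarrow0$.

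For $j\ge4$ choose $t_j>0$ with $t_{j+1}\le t_j/2$ and $f(t_jv)\le16^{-j}t_j$. As in [17, Proposition 4.6], the Brøndsted–Rockafellar theorem gives points $a_j$ with
$$\|a_j-t_jv\|\le4^{-j}t_j,\qquad s_f(a_j)\le4^{-j}.$$
The vector $a_j-a_{j+1}$ is nonzero, and its angle with $v$ is at most $\arcsin4^{1-j}\le2^{-j}$.

By Corollary 4.2, there is an arc from $a_{j+1}$ to $a_j$ in $\{s_f\le2^{-j}\}$ with total curvature at most $4\cdot2^{-j}$. Its chord is an integral of its tangents, so each tangent makes an angle at most $4\cdot2^{-j}$ with the chord. Each tangent thus makes an angle at most $5\cdot2^{-j}<\pi/3$ with $v$. In particular, the length of the arc is at most $2\|a_j-a_{j+1}\|$, and these lengths are summable.

Concatenate the arcs, add the origin, and parametrize by Euclidean arc length from the origin. The unit tangent has bounded variation, including the jumps at the junctions, and tends to $v$ at the origin. The function $\langle\gamma,v\rangle$ is strictly increasing, so $\gamma$ is an arc of finite turn. Finally $s_f(\gamma(t))\to0$, which is (ii). $\square$

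Let $u$ be linearly semiconcave near $x$, that is, let $f:=c\|\cdot\|^2-u$ be continuous and convex there for some $c\ge0$. Its superdifferential is $D^+u(y)=2cy-\partial f(y)$. Let $D^*u(x)$ be the set of norm limits of Fréchet derivatives of $u$ along sequences converging to $x$. This set is closed. In finite dimensions, the hypothesis below is that of Albano and Cannarsa [1].

**Corollary 7.2.** *Let $u$ be linearly semiconcave near $x\in\mathbb H$, and assume that the boundary of $D^+u(x)$ is not contained in $D^*u(x)$. Then there is an arc of finite turn starting at $x$ at no point of which $u$ is Fréchet differentiable.*

**Proof.** By the Bishop–Phelps theorem, the support points of $\partial f(x)$ are dense in its boundary. Hence there are $x^*\in\partial f(x)$ and a unit vector $v$ such that $f'(x;v)=\langle x^*,v\rangle$ and $2cx-x^*\notin D^*u(x)$. In particular, $u$ is not Fréchet differentiable at $x$.

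Take $\gamma$ and $p$ from Theorem 7.1. Suppose that $u$ is Fréchet differentiable at $\gamma(t_i)$ for some $t_i\downarrow0$. Then the derivatives $2c\gamma(t_i)-p(t_i)$ converge in norm to $2cx-x^*$, a contradiction. So an initial part of $\gamma$ has the required property. $\square$

## References

[1] P. Albano, P. Cannarsa: *Structural properties of singularities of semiconcave functions*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 28 (1999) 719–740.

[2] P. Albano, P. Cannarsa: *Singularities of semiconcave functions in Banach spaces*, in: Stochastic Analysis, Control, Optimization and Applications, Birkhäuser, Boston (1999) 171–190.

[3] M. Belraouti: *Asymptotic behavior of Cauchy hypersurfaces in constant curvature space-times*, Geom. Dedicata 190 (2017) 103–133.

[4] F. Bonsante: *Flat spacetimes with compact hyperbolic Cauchy surfaces*, J. Differential Geom. 69 (2005) 441–521.

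[5] M. R. Bridson, A. Haefliger: *Metric Spaces of Non-Positive Curvature*, Springer, Berlin (1999).

[6] R. Charney, M. Davis: *The polar dual of a convex polyhedral set in hyperbolic space*, Michigan Math. J. 42 (1995) 479–510.

[7] F. Chazal, A. Lieutier: *The "λ-medial axis"*, Graphical Models 67 (2005) 304–331.

[8] S. W. Choi, H.-P. Seidel: *Hyperbolic Hausdorff distance for medial axis transform*, Graphical Models 63 (2001) 369–384.

[9] H. Dal Poz Kouřimská, A. Lieutier, M. Wintraecken: *The medial axis of closed bounded sets is Lipschitz stable with respect to the Hausdorff distance under ambient diffeomorphisms*, arXiv:2212.01118.

[10] I. Ekeland: *The Hopf–Rinow theorem in infinite dimension*, J. Differential Geom. 13 (1978) 287–301.

[11] N. Lebedeva, A. Petrunin: *On the total curvature of minimizing geodesics on convex surfaces*, St. Petersburg Math. J. 29 (2018) 139–153.

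[12] A. Lieutier, M. Wintraecken: *Hausdorff and Gromov–Hausdorff stable subsets of the medial axis*, arXiv:2303.04014.

[13] T. Miura, M. Tanaka: *Delta-convex structure of the singular set of distance functions*, arXiv:2204.10449.

[14] R. R. Phelps: *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, Berlin (1993).

[15] I. Rivin, C. D. Hodgson: *A characterization of compact convex polyhedra in hyperbolic 3-space*, Invent. Math. 111 (1993) 77–111.

[16] U. Westphal, T. Schwartz: *Farthest points and monotone operators*, Bull. Austral. Math. Soc. 58 (1998) 75–92.

[17] D. Zagrodny: *Properties of the Fréchet derivative of the Fenchel conjugate of the antidistance function*, J. Convex Analysis 30 (2023) 1351–1378.

[18] L. Zajíček: *A note on propagation of singularities of semiconcave functions of two variables*, arXiv:1002.2911.
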